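\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\title[Inverse mappings and strict Hadamard differentiability]{Inverse mappings and the strict Hadamard differentiability of sets in Grothendieck $C(K)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $X$ be isomorphic to a complemented subspace of a Grothendieck space $C(K)$, for instance $L^\infty$ or a H\"older space $C^{k,\alpha}$ with $0<\alpha<1$. Let $g$ be a mapping from $X$ into a Banach space which is strictly Hadamard differentiable at every point near $\bar x$. Assuming that $Dg(\bar x)$ is bijective, we prove that $g$ has a strictly Hadamard differentiable local inverse if and only if it is metrically regular around $\bar x$, if and only if its derivatives are uniformly bounded below near $\bar x$. Such a mapping need not be Fr\'echet differentiable anywhere. When $Dg(\bar x)$ is only onto and $g$ is metrically regular around $\bar x$, the level set of $g$ through $\bar x$ is a $C^1$ manifold of finite dimension $d$ near $\bar x$ if and only if its Clarke tangent cone at $\bar x$ has dimension $d$. Moreover, this inverse mapping theorem holds in a space $C(K)$ if and only if $C(K)$ is a Grothendieck space.
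\end{abstract}

\maketitle

\section{Introduction}

Let $X$ and $Y$ be real Banach spaces and $U$ be an open subset of $X$. A mapping $g:U\to Y$ is {\it strictly Hadamard differentiable} at $\bar x\in U$ when some bounded linear operator $Dg(\bar x):X\to Y$ satisfies
$$\lim_{t\to0^+,\ x\to\bar x,\ u\to h}\frac{g(x+tu)-g(x)}{t}=Dg(\bar x)h\qquad\forall\,h\in X.$$
The geometric counterpart of this notion is the {\it Clarke tangent cone} $T(S,\bar x)$ to a set $S$ at $\bar x\in S$. It consists of the vectors $v$ such that $d(x+tv,S)/t\to0$ as $t\to0^+$ and $x\to\bar x$ in $S$ (see \cite{Cl}).

In Euclidean spaces this cone detects the smoothness of Lipschitz graphs \cite{Ro}, and together with the paratangent cone it characterizes $C^1$ manifolds \cite{BG}. In Banach spaces, Jourani and Sene \cite{JS} characterized by means of $T(S,\bar x)$ the strict Hadamard differentiability of epi-Lipschitz sets and of Lipschitz graphs over finite dimensional spaces. In both cases the set comes with a Lipschitz local representation. For a set defined by an equation, such a representation has to be produced by an inverse mapping theorem, and inverse images are treated in \cite[Proposition 3.7]{JS} under strict Fr\'echet differentiability.

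This raises the question of an inverse mapping theorem within the Hadamard calculus. Suppose that $g$ is strictly Hadamard differentiable at every point of $U$ and that
\begin{equation}\label{H}
Dg(x)\ \mbox{is bijective and}\ \|Dg(x)^{-1}\|\le M\qquad\forall\,x\in U.
\end{equation}
Locally, this condition is necessary for $g$ to have a strictly Hadamard differentiable inverse. Is it sufficient? Ekeland \cite{Ek} proved that $g$ is then open. Ekeland and S\'er\'e \cite{ES} obtained a continuous local right inverse, and proved its uniqueness under a uniform Fr\'echet differentiability assumption. Ivanov, Jaramillo, Lajara and Zlateva \cite[Theorem 10]{IJLZ} obtained a local inverse around $x$ when
\begin{equation}\label{osc}
\limsup_{x'\to x}\|Dg(x')-Dg(x)\|<\|Dg(x)^{-1}\|^{-1}.
\end{equation}
More recently, Hamamdjiev and Zlateva \cite{HZ} proved a global inversion theorem assuming both \eqref{H} and \eqref{osc} at every point. In all these results injectivity comes from a control of $Dg$ in operator norm. To our knowledge, \eqref{H} alone was not known to suffice in any infinite dimensional space.

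The aim of this paper is to show that it does suffice in $\ell^\infty$, in $L^\infty$, in the H\"older spaces $C^{k,\alpha}$ with $0<\alpha<1$, and more generally in every complemented subspace of a Grothendieck space $C(K)$. In these spaces it is even enough that $Dg(\bar x)$ be bijective at one point and that $g$ be metrically regular around that point (Theorem \ref{main}). It follows that \eqref{osc} can be deleted there from the global theorem of \cite{HZ} (Corollary \ref{global}). It also follows that a level set of a metrically regular, strictly Hadamard differentiable mapping with surjective derivative is a finite dimensional $C^1$ manifold near $\bar x$ as soon as its Clarke tangent cone at $\bar x$ is finite dimensional (Theorem \ref{level}). Among the spaces $C(K)$ the answer is complete: each of these statements holds if and only if $C(K)$ is a Grothendieck space (Theorem \ref{char}). Thus the inverse mapping theorem is true in $L^\infty[0,1]$ and false in $C[0,1]$.

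These results are reminiscent of the theorem of Lotz \cite{Lo} that strongly continuous semigroups on $L^\infty$ are norm continuous. However, no automatic norm continuity is available here, since $g$ may be nowhere Fr\'echet differentiable and may violate \eqref{osc} at every point (Remark \ref{nowhere}). We show instead that on suitable small balls the products of two increments of $Dg$ send the unit ball close to one fixed compact set. This gives local injectivity on a dense open set. Since the level sets are locally joined by paths, injectivity then spreads to all points.

Section 2 gathers the tools which are valid in every Banach space. Section 3 introduces the spaces under consideration and establishes the compactness property. Sections 4 and 5 deal with inverse mappings and with sets, respectively. The converse is proved in Section 6.

\section{Tools of variational analysis}

All spaces are real Banach spaces, operators are linear and bounded, and products carry the maximum norm. We write $B_X$ for the closed unit ball of $X$ and $B(x,r)$ for open balls.

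Let $g:U\to Y$ be strictly Hadamard differentiable, by which we mean that it is so at every point of $U$. Letting $t\to0^+$ first in the definition, we see that $(x,h)\mapsto Dg(x)h$ is continuous. Hence $\|Dg\|$ is locally bounded, and for every segment $[a,b]\subset U$,
\begin{equation}\label{mean}
g(b)-g(a)=Dg[a,b](b-a),\qquad Dg[a,b]h:=\int_0^1Dg(a+t(b-a))h\,dt.
\end{equation}
In particular $g$ is locally Lipschitz. Moreover
\begin{equation}\label{conv}
a_n\to x,\ b_n\to x,\ u_n\to u\quad\Longrightarrow\quad Dg[a_n,b_n]u_n\to Dg(x)u.
\end{equation}
Conversely, a G\^ateaux differentiable mapping for which $(x,h)\mapsto Dg(x)h$ is continuous satisfies \eqref{mean} and \eqref{conv}, so it is strictly Hadamard differentiable. Our mappings are therefore the $C^1$ mappings of \cite{Ha}, and the continuously G\^ateaux differentiable mappings of \cite{HZ}. They are stable under composition, and they are $C^1$ in the usual sense when $X$ is finite dimensional.

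Under \eqref{H}, the mapping $(x,k)\mapsto Dg(x)^{-1}k$ is also continuous. Indeed, with $h=Dg(x)^{-1}k$ we have
\begin{equation}\label{invcont}
\|Dg(x')^{-1}k'-h\|\le M\|k'-Dg(x')h\|.
\end{equation}

We call $g$ a {\it Hadamard diffeomorphism} on an open set if it maps this set bijectively onto an open set and its inverse is strictly Hadamard differentiable. We say that $g$ is {\it metrically regular} around $\bar x$ if there exists $\kappa>0$ such that, for all $(x,y)$ near $(\bar x,g(\bar x))$, some $x'$ satisfies
\begin{equation}\label{MR}
g(x')=y\quad\mbox{and}\quad\|x'-x\|\le\kappa\|g(x)-y\|.
\end{equation}

The first lemma is a form of \cite[Theorem 2]{Ek}. It shows that \eqref{H} implies metric regularity and openness.

\begin{lemma}\label{ekeland}
Let $g:U\to Y$ be continuous and G\^ateaux differentiable, and assume \eqref{H}. Let $a\in U$ and $y\in Y$. If the ball $a+2M\|g(a)-y\|B_X$ lies in $U$, then it contains a solution of $g(x)=y$.
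\end{lemma}

\begin{proof}
Apply Ekeland's variational principle on this ball to $f=\|g(\cdot)-y\|$. We get a point $x$ such that, for all $x'$ in the ball,
$$f(x)+\frac{\|x-a\|}{2M}\le f(a)\quad\mbox{and}\quad f(x')\ge f(x)-\frac{\|x'-x\|}{2M}.$$
Suppose that $f(x)>0$. Then $x$ is interior to the ball. For $h=Dg(x)^{-1}(y-g(x))$ and small $t>0$, the second inequality gives $f(x+th)\ge(1-t/2)f(x)$. But $f(x+th)=(1-t)f(x)+o(t)$, a contradiction.
\end{proof}

We next apply this lemma in a space of continuous mappings. This idea is due to Ekeland and S\'er\'e \cite{ES}, and it is used in \cite{IZ,HZ} to pass from local to global injectivity.

\begin{lemma}\label{path}
Let $g:U\to Y$ be strictly Hadamard differentiable and satisfy \eqref{H}. Let $[a,b]\subset U$ with $g(a)=g(b)$, and put $\rho=2M\max_{x\in[a,b]}\|g(x)-g(a)\|$. If $[a,b]+\rho B_X\subset U$, then $a$ and $b$ are joined by a continuous path on which $g$ is constant. In particular, if $a\ne b$, then $g$ is injective on no neighbourhood of $a$.
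\end{lemma}

\begin{proof}
Let $\mathcal C(X)$ be the Banach space of continuous mappings $v:[0,1]\to X$ with $v(0)=v(1)=0$, and let $\gamma(t)=a+t(b-a)$. The set $\mathcal U$ of those $v$ for which $\gamma+v$ takes its values in $U$ is open and contains $\rho B_{\mathcal C(X)}$. Consider the continuous mapping
$$\Phi:\mathcal U\to\mathcal C(Y),\qquad\Phi(v)=g\circ(\gamma+v)-g(a).$$
For fixed $v$ and $w$, the mapping $(s,t)\mapsto Dg(\gamma(t)+v(t)+sw(t))w(t)$ is uniformly continuous on $[-\delta,\delta]\times[0,1]$ if $\delta$ is small. So by \eqref{mean}, $\Phi$ is G\^ateaux differentiable and
$$(D\Phi(v)w)(t)=Dg(\gamma(t)+v(t))w(t).$$
By \eqref{invcont}, $D\Phi(v)$ is bijective and its inverse has norm at most $M$. Since $2M\|\Phi(0)\|=\rho$, Lemma \ref{ekeland} provides $v$ with $\Phi(v)=0$. The required path is $\gamma+v$.
\end{proof}

\begin{proposition}\label{spread}
Let $g$ be strictly Hadamard differentiable on $U=B(\bar x,R)$, with \eqref{H} and $\|Dg\|\le L$. Put $r=R/(1+4LM)$. Assume that every nonempty open subset of $B(\bar x,r)$ contains a ball on which $g$ is injective. Then $g$ is a Hadamard diffeomorphism on $B(\bar x,r)$.
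\end{proposition}

\begin{proof}
By Lemma \ref{ekeland}, $g$ is open. Suppose that two distinct points of $B(\bar x,r)$ have the same image, and let $U_1,U_2\subset B(\bar x,r)$ be disjoint open neighbourhoods of them. The open set $U_1\cap g^{-1}(g(U_2))$ is nonempty, so it contains a point $a$ near which $g$ is injective. Choose $b\in U_2$ with $g(b)=g(a)$. The number $\rho$ of Lemma \ref{path} is at most $4LMr=R-r$. So that lemma applies and contradicts the choice of $a$.

Thus $g$ is injective on $B(\bar x,r)$. Let $f$ be its inverse and let $x_0\in B(\bar x,r)$. For $(x,y)$ near $(x_0,g(x_0))$, Lemma \ref{ekeland} gives
$$\|f(y)-x\|\le2M\|y-g(x)\|.$$
Taking $x=x_0$ shows that $f$ is continuous. Taking $x=x_0+tDg(x_0)^{-1}k$ and $y=g(x_0)+tk$ shows that $f$ is G\^ateaux differentiable at $g(x_0)$, with derivative $Dg(x_0)^{-1}$. By \eqref{invcont}, $f$ is strictly Hadamard differentiable.
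\end{proof}

We shall also need two facts from operator theory. An operator $A:X\to Y$ is {\it upper semi-Fredholm} if its kernel is finite dimensional and its range is closed. Its index $\dim\ker A-\mathrm{codim}\,A(X)\in\mathbb Z\cup\{-\infty\}$ is constant along norm continuous paths of such operators \cite[Chapter IV, \S5]{Ka}. If $A$ is not upper semi-Fredholm, then for every $\eps>0$ its restriction to some infinite dimensional closed subspace has norm at most $\eps$ \cite[Proposition 2.c.4]{LT}.

\section{Grothendieck spaces and the domination property}

A Banach space $X$ is a {\it Grothendieck space} if every weak$^*$ null sequence in $X^*$ is weakly null. Let $\mathcal M(X)$ be the set of finite positive Radon measures on the weak$^*$ compact ball $B_{X^*}$. For $\mu\in\mathcal M(X)$, of total mass $\|\mu\|$, put
$$|h|_\mu=\int_{B_{X^*}}|\langle x^*,h\rangle|\,d\mu(x^*),\qquad h\in X.$$

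\begin{definition}
We say that $X$ has the {\it domination property} (D) if for every weak$^*$ null sequence $(x_n^*)$ in $X^*$ and every $\eps>0$ there exists $\mu\in\mathcal M(X)$ such that
$$|\langle x_n^*,h\rangle|\le\eps\|h\|+|h|_\mu\qquad\forall\,n,\ \forall\,h\in X.$$
\end{definition}

In the language of \cite[Chapter 15]{DJT}, this says that all operators from $X$ into $c_0$ are absolutely continuous. The following proposition restates a classical property of weakly compact operators on $C(K)$.

\begin{proposition}\label{examples}
Let $K$ be a compact Hausdorff space such that $C(K)$ is a Grothendieck space. Then every space $X$ isomorphic to a complemented subspace of $C(K)$ has {\rm(D)}.
\end{proposition}

\begin{proof}
Choose operators $J:X\to C(K)$ and $P:C(K)\to X$ with $PJ=I$ and $\|J\|\le1$. Let $(x_n^*)$ be weak$^*$ null. The measures $P^*x_n^*$ form a weak$^*$ null, hence weakly null, sequence. Write $P^*x_n^*=f_n\lambda$, where $\lambda=\sum2^{-n}|P^*x_n^*|$. Then $(f_n)$ is weakly null in $L^1(\lambda)$, so it is uniformly integrable by the Dunford--Pettis theorem \cite{Di}. Choose $c$ such that $\int_{\{|f_n|>c\}}|f_n|\,d\lambda\le\eps$ for all $n$. Then
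$$|\langle x_n^*,h\rangle|=\Big|\int_Kf_n\,Jh\,d\lambda\Big|\le\eps\|h\|+c\int_K|Jh|\,d\lambda.$$
Take for $\mu$ the image of $c\lambda$ under $t\mapsto J^*\delta_t$.
\end{proof}

The proposition applies to $\ell^\infty$ and to $L^\infty(\nu)$ for every $\sigma$-finite measure $\nu$ \cite{Gr}. For $0<\alpha<1$ it applies to $C^{k,\alpha}(\R^d)$, which is isomorphic to $\ell^\infty$ \cite[Chapter 6]{Me}. By means of an extension operator, it also applies to $C^{k,\alpha}(\overline\Omega)$ for a smooth bounded domain $\Omega$.

We first pass from sequences of functionals to families of operators.

\begin{lemma}\label{dom}
Let $X$ have {\rm(D)}, let $g:U\to Y$ be strictly Hadamard differentiable and let $\bar x\in U$. For every $\eps>0$ there exist a neighbourhood $V$ of $\bar x$ and $\mu\in\mathcal M(X)$ such that
\begin{equation}\label{domeq}
\|Dg(x)h-Dg(\bar x)h\|\le\eps\|h\|+|h|_\mu\qquad\forall\,x\in V,\ \forall\,h\in X.
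\end{equation}
\end{lemma}

\begin{proof}
Suppose the contrary. The set $\mathcal M_n=\{\mu\in\mathcal M(X):\|\mu\|\le n\}$ is weak$^*$ compact in $C(B_{X^*})^*$. For a fixed pair $(x,h)$, the measures which violate the inequality in \eqref{domeq} form a relatively open subset of it. Hence there is a finite set $H_n\subset(U\cap B(\bar x,1/n))\times X$ such that every $\mu\in\mathcal M_n$ violates the inequality for some $(x,h)\in H_n$.

For each $(x,h)\in H_n$, choose $y^*\in B_{Y^*}$ which norms $Dg(x)h-Dg(\bar x)h$, and form the functional $y^*\circ(Dg(x)-Dg(\bar x))$. List these functionals, first for $H_1$, then for $H_2$, and so on. The resulting sequence is weak$^*$ null, because $Dg(x)u\to Dg(\bar x)u$ for every $u$ as $x\to\bar x$. By (D), one measure $\mu$ satisfies the inequality for all pairs in $\bigcup_nH_n$. This contradicts the choice of $H_n$ for $n\ge\|\mu\|$.
\end{proof}

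\begin{proposition}[Stability of the index]\label{index}
Let $X$ have {\rm(D)} and let $g:U\to Y$ be strictly Hadamard differentiable. Assume that $Dg(\bar x)$ is injective with closed range. Then, for all $x$ near $\bar x$, $Dg(x)$ is upper semi-Fredholm and has the same index as $Dg(\bar x)$.
\end{proposition}

\begin{proof}
Choose $\eps>0$ such that $\|Dg(\bar x)h\|\ge3\eps\|h\|$ for all $h$, and take $V$ and $\mu$ from Lemma \ref{dom}. For $x\in V$ and $t\in[0,1]$, the operator $A_t=(1-t)Dg(\bar x)+tDg(x)$ satisfies
$$\|A_th\|\ge2\eps\|h\|-|h|_\mu.$$
If $A_t$ were not upper semi-Fredholm, we would get $\eps\|h\|\le|h|_\mu$ on an infinite dimensional closed subspace. Every unconditionally convergent series $\sum h_i$ in this subspace would satisfy
$$\eps\sum_i\|h_i\|\le\|\mu\|\sup_{x^*\in B_{X^*}}\sum_i|\langle x^*,h_i\rangle|<\infty.$$
This contradicts the Dvoretzky--Rogers theorem \cite[Theorem 1.c.2]{LT}. So all the operators $A_t$ are upper semi-Fredholm, and they have the same index.
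\end{proof}

The next lemma is a quantitative variant of the fact that the product of two weakly compact operators on $C(K)$ is compact \cite{Gr}.

\begin{lemma}\label{product}
Let $\lambda,\mu\in\mathcal M(X)$ and $\eps>0$, and let $A:X\to X$ be an operator with $\|Ah\|\le\eps\|h\|+|h|_\lambda$ for all $h$. Then every sequence $(u_n)$ in $B_X$ satisfies
$$\inf_{m\ne n}|A(u_m-u_n)|_\mu\le2\eps\|\mu\|.$$
\end{lemma}

\begin{proof}
Denote by $\hat h$ the function $x^*\mapsto\langle x^*,h\rangle$ on $B_{X^*}$. Passing to a subsequence, we may assume that $(\hat u_n)$ converges weakly in $L^2(\lambda)$. Put $v_n=u_{n+1}-u_n$.

Fix $x^*\in B_{X^*}$. The linear form $(h,\hat h)\mapsto\langle x^*,Ah\rangle$ is defined on a subspace of $X\times L^1(\lambda)$ and is dominated by the norm $(h,f)\mapsto\eps\|h\|+\|f\|_{L^1(\lambda)}$. By the Hahn--Banach theorem there exist $a^*\in\eps B_{X^*}$ and $\phi\in L^\infty(\lambda)$ such that
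$$\langle x^*,Ah\rangle=\langle a^*,h\rangle+\int\phi\,\hat h\,d\lambda\qquad\forall\,h\in X.$$
Hence $\limsup_n|\langle x^*,Av_n\rangle|\le2\eps$. Since these functions of $x^*$ are uniformly bounded, Fatou's lemma gives $\limsup_n|Av_n|_\mu\le2\eps\|\mu\|$.
\end{proof}

We come to the central step. The last part of its proof is in the spirit of Anselone's theory of collectively compact operators \cite{An}.

\begin{proposition}[Compactness on a dense open set]\label{key}
Let $X$ have {\rm(D)} and let $g:U\to Y$ be strictly Hadamard differentiable, with $Dg(\bar x)$ bijective. Then there exist a ball $V$ centred at $\bar x$ and a dense open subset $O$ of $V$ with the following property. If $a_n\to x$ and $b_n\to x$ with $x\in O$, if $(u_n)$ is bounded in $X$, and if $Dg[a_n,b_n]u_n$ converges, then $(u_n)$ has a convergent subsequence.
\end{proposition}

\begin{proof}
Replacing $g$ by $Dg(\bar x)^{-1}\circ g$, we may assume that $Y=X$ and $Dg(\bar x)=I$. Put $A(x)=I-Dg(x)$, choose $L$ such that $\|A(x)\|\le L$ near $\bar x$, and let $\eps=1/(8L+12)$. Apply Lemma \ref{dom} with $\eps$ to get a measure $\mu$. Then choose $\eps'>0$ with $\eps'\|\mu\|\le\eps$, and apply the lemma again to get a measure $\lambda$. For $x$ in some ball $V$ centred at $\bar x$ and for all $h$, we have
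$$\|A(x)\|\le L,\qquad\|A(x)h\|\le\eps\|h\|+|h|_\mu,\qquad\|A(x)h\|\le\eps'\|h\|+|h|_\lambda.$$
The seminorm $p(h)=\sup_{x\in V}\|A(x)h\|$ is continuous and satisfies $p(h)\le\eps\|h\|+|h|_\mu$. By Lemma \ref{product}, for every $z\in V$ and every sequence $(e_n)$ in $B_X$,
\begin{equation}\label{nosep}
\inf_{m\ne n}p\big(A(z)(e_m-e_n)\big)\le2L\eps+2\eps'\|\mu\|<\tfrac14.
\end{equation}
Let $W$ be a nonempty open subset of $V$. It suffices to find an open ball $B\subset W$ all of whose points have the stated property, since $O$ can then be taken as the union of these balls.

\smallskip
\noindent{\it Step 1. There exist an open ball $B\subset W$ and a nonempty finite set $H\subset B_X$ such that}
\begin{equation}\label{net}
\min_{e\in H}p\big(A(x)(u-e)\big)\le\tfrac14\qquad\forall\,x\in B,\ \forall\,u\in B_X.
\end{equation}
Suppose not, and start with any open ball $B_1\subset W$ and $e_1=0$. Given $B_n$ and $e_1,\dots,e_n$, the failure of \eqref{net} provides $x\in B_n$ and $e_{n+1}\in B_X$ with
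$$p\big(A(x)(e_{n+1}-e_i)\big)>\tfrac14,\qquad i=1,\dots,n.$$
The left-hand sides are continuous in $x$. So these inequalities persist on an open ball $B_{n+1}$ of radius less than $1/n$ whose closure lies in $B_n$. The balls $B_n$ have a common point $z$, at which \eqref{nosep} fails. This proves Step 1.

\smallskip
\noindent{\it Step 2. After shrinking $B$, there is a compact set $C\subset X$ such that}
\begin{equation}\label{square}
(I-Dg[a,b])^2(B_X)\subset C+\tfrac12B_X\qquad\forall\,a,b\in B.
\end{equation}
Let $x_0$ be the centre of $B$. By continuity we can shrink $B$ so that
$$\|A(x')A(x)e-A(x_0)^2e\|\le\tfrac14\qquad\forall\,x,x'\in B,\ \forall\,e\in H.$$
Let $C$ be the convex hull of the finite set $A(x_0)^2(H)$. By \eqref{net} and the definition of $p$, we have $A(x')A(x)u\in C+\frac12B_X$ for all $x,x'\in B$ and $u\in B_X$. This set is closed and convex. Hence, with $\gamma(t)=a+t(b-a)$, it contains
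$$(I-Dg[a,b])^2u=\int_0^1\!\!\int_0^1A(\gamma(s))A(\gamma(t))u\,dt\,ds.$$

\smallskip
\noindent{\it Step 3. Every $x\in B$ has the stated property.}
Let $a_n$, $b_n$ and $u_n$ be as in the statement. We may assume that $a_n,b_n\in B$. Put $A_n=I-Dg[a_n,b_n]$ and $w_n=u_n-A_nu_n$. Then $(w_n)$ converges and
$$u_n=w_n+A_nw_n+A_n^2u_n.$$
Suppose that all the $u_n$ lie in $F+\rho B_X$, where $F$ is finite and $\rho>0$. By \eqref{conv}, the set
$$F'=\{w_n+A_nw_n+A_n^2h:\ n\ge1,\ h\in F\}$$
is a finite union of convergent sequences. By \eqref{square}, all the $u_n$ lie in $F'+\rho C+\frac\rho2B_X$. Since $F'+\rho C$ is relatively compact, they lie in $F''+\frac{3\rho}4B_X$ for some finite set $F''$. Starting from $F=\{0\}$ and iterating, we conclude that $\{u_n:n\ge1\}$ is totally bounded.
\end{proof}

\section{Strict Hadamard differentiability of inverse mappings}

We begin by observing that bijectivity of the derivative at one point is never sufficient for local inversion in infinite dimension. For $\ell^2$ this is shown in \cite[Example 4.1]{HZ}. Write $X=\R\times X_0$. By the Josefson--Nissenzweig theorem \cite{Di}, there exist a weak$^*$ null sequence $(x_n^*)$ in $X_0^*$ and a bounded sequence $(u_n)$ in $X_0$ with $\langle x_n^*,u_n\rangle=1$. Let $\theta$ be a smooth function supported in $]1,4[$ with $\theta(2)=2$, and put
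$$g(s,x)=\Big(s,\ x-\sum_{n\ge1}16^{-n}\theta(4^ns)\sin\big(16^n\langle x_n^*,x\rangle\big)u_n\Big).$$
The terms have disjoint supports, and the derivative of the $n$th term in a direction $(\sigma,h)$ is $O(4^{-n}|\sigma|+|\langle x_n^*,h\rangle|)$, uniformly on $X$. So $g$ is strictly Hadamard differentiable, and $Dg(0)=I$. For $s=2\cdot4^{-n}$ we have
$$g(s,16^{-n}tu_n)=\big(s,16^{-n}(t-2\sin t)u_n\big),$$
so $g$ is not injective near $0$. Under (D), what is missing is exactly metric regularity.

\begin{theorem}\label{main}
Let $X$ be a Banach space with {\rm(D)}, for instance a space isomorphic to a complemented subspace of a Grothendieck space $C(K)$. Let $g:U\to Y$ be strictly Hadamard differentiable on an open set $U\subset X$, and let $\bar x\in U$ be such that $Dg(\bar x)$ is bijective. Then the following are equivalent:
\begin{itemize}
\item[$1)$] $g$ is a Hadamard diffeomorphism on a neighbourhood of $\bar x$;
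\item[$2)$] $g$ is metrically regular around $\bar x$;
\item[$3)$] there exists $M>0$ such that $\|h\|\le M\|Dg(x)h\|$ for all $h\in X$ and all $x$ near $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $V$ and $O$ from Proposition \ref{key}. We may shrink $V$, replacing $O$ by $O\cap V$. By Proposition \ref{index}, we may thus assume that $Dg(x)$ has index zero for all $x\in V$.

$1)\Rightarrow2)$: The local inverse of $g$ is locally Lipschitz.

$2)\Rightarrow3)$: Shrink $V$ so that \eqref{MR} applies to all $x\in V$ and all $y$ near $g(x)$. Let $x\in O$ and $k\in Y$. For large $n$ there exists $u_n$ such that
$$g(x+u_n/n)=g(x)+k/n\quad\mbox{and}\quad\|u_n\|\le\kappa\|k\|.$$
By \eqref{mean}, $Dg[x,x+u_n/n]u_n=k$. So a subsequence of $(u_n)$ converges to some $u$, and \eqref{conv} gives $Dg(x)u=k$ with $\|u\|\le\kappa\|k\|$. Thus $Dg(x)$ is onto. Having index zero, it is bijective, and $\|Dg(x)^{-1}\|\le\kappa$. For each $h$, the inequality $\|h\|\le\kappa\|Dg(x)h\|$ extends by continuity from $O$ to $V$.

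$3)\Rightarrow1)$: Shrink $V$ so that $3)$ holds and $\|Dg\|$ is bounded on $V$. The operators $Dg(x)$ are injective and have index zero, so \eqref{H} holds on $V$. We claim that $g$ is injective near every $x\in O$. Otherwise there are $a_n\ne b_n$ tending to $x$ with $g(a_n)=g(b_n)$. The unit vectors $u_n=(b_n-a_n)/\|b_n-a_n\|$ satisfy $Dg[a_n,b_n]u_n=0$. So a subsequence converges to a unit vector $u$, and $Dg(x)u=0$ by \eqref{conv}. This contradicts $3)$ and proves the claim. Since $O$ is dense in $V$, Proposition \ref{spread} yields $1)$.
\end{proof}

Three consequences follow. The first one gives an explicit domain of invertibility.

\begin{corollary}\label{radius}
Let $X$ have {\rm(D)} and let $g$ be strictly Hadamard differentiable on $U=B(\bar x,R)$, with \eqref{H} and $\|Dg\|\le L$. Then $g$ is a Hadamard diffeomorphism on $B(\bar x,R/(1+4LM))$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, $g$ is injective near each point of $U$. Apply Proposition \ref{spread}.
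\end{proof}

\begin{corollary}[Global inversion]\label{global}
Let $X$ have {\rm(D)} and let $g:X\to Y$ be strictly Hadamard differentiable. Assume that $Dg(x)$ is onto for at least one $x$ and that
$$\|h\|\le M\|Dg(x)h\|\qquad\forall\,x,h\in X.$$
Then $g$ is a Hadamard diffeomorphism of $X$ onto $Y$, and $g^{-1}$ is $M$-Lipschitz.
\end{corollary}

\begin{proof}
By Proposition \ref{index}, the index of $Dg(x)$ is locally constant, hence zero everywhere. So \eqref{H} holds on $X$, and $g$ is onto by Lemma \ref{ekeland}. By Theorem \ref{main}, $g$ is a Hadamard diffeomorphism near every point. Lemma \ref{path} with $U=X$ then shows that $g$ is injective. The Lipschitz bound follows from \eqref{mean} applied to $g^{-1}$.
\end{proof}

\begin{corollary}
Let $X$ have {\rm(D)} and let $g:U\to Y$ be strictly Hadamard differentiable, with $Dg(x)$ bijective for all $x\in U$. Then $g$ is a Hadamard diffeomorphism near every point of a dense open subset of $U$.
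\end{corollary}

\begin{proof}
The sets $\{x\in U:\|h\|\le n\|Dg(x)h\|\ \mbox{for all}\ h\}$ are closed in $U$ and cover it. By Baire's theorem the union of their interiors is dense, and Theorem \ref{main} applies there.
\end{proof}

\begin{remark}\label{nowhere}
These results do not reduce to the Fr\'echet case, nor to \eqref{osc}. Since $\ell^2$ embeds in $L^1[0,1]$, there is an operator $Q:L^\infty[0,1]\to\ell^2$ with $B_{\ell^2}\subset Q(B_{L^\infty})$. On the $L^\infty$-space $L^\infty[0,1]\times\ell^\infty$, put
$$g(x,y)=\Big(x,\ y+\big(n^{-1}\sin(n(Qx)_n)\big)_{n\ge1}\Big).$$
Since $(Qh)_n\to0$ for every $h$, this mapping is strictly Hadamard differentiable. It satisfies \eqref{H}, and $\|Dg(x,y)^{-1}\|\ge1$. A perturbation of $x$ of norm at most $\pi/n$ can change $n(Qx)_n$ by any amount in $[-\pi,\pi]$. So the left-hand side of \eqref{osc} is at least $1$ at every point, and \eqref{osc} fails everywhere. For one of the two changes $\pm\pi$, the first order remainder has norm at least $2/n$. Hence $g$ is nowhere Fr\'echet differentiable.
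\end{remark}

\section{Strict Hadamard differentiability of sets of arbitrary codimension}

In \cite{JS}, the smoothness of an epi-Lipschitz set is defined through a local representation. We use the corresponding notion for graphs.

\begin{definition}
Let $Z=E\oplus E'$ be a topological direct sum of Banach spaces, and let $\bar z\in S\subset Z$. We say that $S$ is {\it strictly Hadamard differentiable around $\bar z$ with respect to $(E,E')$} if there exist an open neighbourhood $\Omega$ of $\bar z$, an open set $W\subset E$ and a strictly Hadamard differentiable mapping $f:W\to E'$ such that
$$S\cap\Omega=\{e+f(e):e\in W\}.$$
When $\dim E=d<\infty$, the mapping $f$ is $C^1$, and we call $S$ a {\it $C^1$ manifold of dimension $d$ near $\bar z$}.
\end{definition}

For such a set, the definitions give directly
\begin{equation}\label{tangent}
T(S,e+f(e))=\{h+Df(e)h:h\in E\}\qquad\forall\,e\in W.
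\end{equation}
The next theorem is the analogue of \cite[Theorem 5.2]{JS} for sets which are not known in advance to be graphs.

\begin{theorem}\label{level}
Let $X$ have {\rm(D)}. Let $g:U\to Y$ be strictly Hadamard differentiable and metrically regular around $\bar x$, with $Dg(\bar x)$ onto. Put $S=\{x\in U:g(x)=g(\bar x)\}$, and let $d\ge0$ be an integer. Then the following are equivalent:
\begin{itemize}
\item[$1)$] $S$ is a $C^1$ manifold of dimension $d$ near $\bar x$;
\item[$2)$] $T(S,\bar x)$ is a vector space of dimension $d$.
\end{itemize}
In particular, $\bar x$ is isolated in $S$ if and only if $T(S,\bar x)=\{0\}$.
\end{theorem}

\begin{proof}
$1)\Rightarrow2)$: This follows from \eqref{tangent}.

$2)\Rightarrow1)$: We first note that
\begin{equation}\label{kernel}
T(S,\bar x)=\ker Dg(\bar x).
\end{equation}
The inclusion $\subset$ is clear. If $Dg(\bar x)h=0$, then $g(x+th)-g(\bar x)=o(t)$ as $t\to0^+$ and $x\to\bar x$ in $S$. So $d(x+th,S)=o(t)$ by \eqref{MR}, which proves \eqref{kernel}.

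Let $P$ be a projection of $X$ onto $E=\ker Dg(\bar x)$, and define $G:U\to E\times Y$ by $G(x)=(Px,g(x))$. Then $DG(\bar x)$ is bijective. Let us check that $G$ is metrically regular around $\bar x$. Put $c=1+\kappa\|P\|$. Since $E$ is finite dimensional, for $x$ near $\bar x$ we have
$$\|Dg(x)h\|\le\frac{\|h\|}{2c}\qquad\forall\,h\in E.$$
Let $x$ be near $\bar x$, let $(e,y)$ be near $G(\bar x)$, and put $\rho=\|G(x)-(e,y)\|$. Choose $x'$ as in \eqref{MR}, and put $x''=x'+e-Px'$. Then $Px''=e$, and $x''-x'$ is a vector of $E$ of norm at most $c\rho$. By \eqref{mean},
$$\|G(x'')-(e,y)\|\le\rho/2\quad\mbox{and}\quad\|x''-x\|\le(\kappa+c)\rho.$$
Repeat this step with the same $(e,y)$. All the points involved stay within $2(\kappa+c)\rho$ of $x$, so the estimates remain valid if the initial data are close enough to $\bar x$ and $G(\bar x)$. The iterates converge to a point of $G^{-1}(e,y)$ within that distance of $x$. Thus $G$ is metrically regular around $\bar x$.

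By Theorem \ref{main}, $G$ is a Hadamard diffeomorphism near $\bar x$. The mapping $f(e)=G^{-1}(e,g(\bar x))-e$ takes its values in $\ker P$ and represents $S$ near $\bar x$.
\end{proof}

For sets of infinite dimension we have an implicit function theorem, in which no assumption is made on the space of parameters.

\begin{theorem}
Let $E$ be any Banach space and let $X$ have {\rm(D)}. Let $g$ be a strictly Hadamard differentiable mapping from a neighbourhood of $\bar z=(\bar e,\bar x)\in E\times X$ into $Y$. Assume that, for $z$ near $\bar z$, the partial derivatives $D_xg(z):X\to Y$ are bijective with uniformly bounded inverses. Then the set $\{z:g(z)=g(\bar z)\}$ is strictly Hadamard differentiable around $\bar z$ with respect to $(E,X)$.
\end{theorem}

\begin{proof}
The mapping $G(e,x)=(e,g(e,x))$ satisfies \eqref{H} near $\bar z$. By Corollary \ref{radius}, the mappings $g(e,\cdot)$ with $e$ near $\bar e$ are all injective on one ball centred at $\bar x$. So $G$ is injective near $\bar z$, and it is a Hadamard diffeomorphism near $\bar z$ by Proposition \ref{spread}. Take for $f(e)$ the second component of $G^{-1}(e,g(\bar z))$.
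\end{proof}

Finally, the Clarke tangent cones determine which decompositions can be used to represent a smooth set.

\begin{theorem}
Let $S\subset Z$ be strictly Hadamard differentiable around $\bar z$ with respect to $(X,X')$, where $X$ has {\rm(D)}. Let $Z=E\oplus E'$ be another topological direct sum. Then $S$ is strictly Hadamard differentiable around $\bar z$ with respect to $(E,E')$ if and only if $T(S,\bar z)+E'=Z$ and there exists $c>0$ such that, for all $z\in S$ near $\bar z$,
$$d(v,E')\ge c\|v\|\qquad\forall\,v\in T(S,z).$$
\end{theorem}

\begin{proof}
Let $\pi$ be the projection onto $E$ along $E'$, so that
$$d(v,E')\le\|\pi v\|\le\|\pi\|\,d(v,E').$$
Necessity follows from \eqref{tangent} and the local boundedness of $Df$.

Conversely, let $\varphi(x)=x+f_0(x)$ be the parametrization of $S$ given by the representation with respect to $(X,X')$, and let $\varphi(\bar x)=\bar z$. Put $g=\pi\circ\varphi$. The operators $D\varphi(x)$ are uniformly bounded below, and their ranges are the cones $T(S,\varphi(x))$. So the hypotheses say that $Dg(\bar x)$ maps $X$ onto $E$ and that $g$ satisfies assertion $3)$ of Theorem \ref{main}. Hence $g$ is a Hadamard diffeomorphism near $\bar x$, and $f=(I-\pi)\circ\varphi\circ g^{-1}$ is the required representation.
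\end{proof}

\section{The case of non Grothendieck spaces}

We now show that the Grothendieck property cannot be dispensed with in $C(K)$ spaces. The obstruction lies in $c_0$. The construction below uses rapidly turning spirals, a device borrowed from Nash \cite{Na}, to push the kernel of a linear surjection out of the space.

\begin{proposition}\label{c0}
There exists a Lipschitz and strictly Hadamard differentiable mapping $g:c_0\to c_0$ which satisfies \eqref{H} with $M=14$ and all of whose level sets are homeomorphic to $\R$.
\end{proposition}

\begin{proof}
{\it Step 1. Finite dimensional blocks.}
We shall choose spaces $E_n=\R^{d_n}$ with the maximum norm, starting from $E_0=\R$. Put $\Sigma_n=\{v\in E_n:\frac12\le\|v\|\le1\}$. There is a continuous mapping $k_n:\Sigma_n\to E_n^*$ with
$$\langle k_n(v),v\rangle=1\quad\mbox{and}\quad\|k_n(v)\|\le3.$$
To obtain it, glue the functionals $h\mapsto h_i/v_i$, defined on the sets $\{|v_i|>\frac13\}$, by a partition of unity.

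Let $\eps_n=2^{-n}/7$ and $w_0\equiv1$. For $n\ge1$ we construct $E_n$ and $C^1$ mappings
$$w_n:E_0\times\dots\times E_{n-1}\to\Sigma_n,\qquad\Phi_n:E_0\times\dots\times E_{n-1}\to E_n,$$
such that $Dw_n$ is bounded, $\|\Phi_n(x)\|\le\eps_n$, and
\begin{equation}\label{spiral}
\big\|D\Phi_n(x)h-2\langle k_{n-1}(w_{n-1}(x)),h_{n-1}\rangle\,w_n(x)\big\|\le\eps_n\|h\|
\end{equation}
for all $x$ and $h$. Here a function of the first variables is also regarded as a function of the later ones.

Suppose that $E_{n-1}$ and $w_{n-1}$ are given. By compactness of $\Sigma_{n-1}$, there exist $\ell_1,\dots,\ell_m\in E_{n-1}^*$ and smooth compactly supported functions $\chi_j:E_{n-1}\to[0,1]$ such that
$$\max_j\chi_j(v)=1\quad\mbox{and}\quad\chi_j(v)\,\|k_{n-1}(v)-\ell_j\|\le\eps_n/4\qquad\forall\,v\in\Sigma_{n-1}.$$
Let $E_n=\R^{2m}$. For a large number $N$, put $a_j=\chi_j\circ w_{n-1}$ and $\theta_j(x)=N\langle\ell_j,x_{n-1}\rangle$, and define
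$$w_n=(a_j\cos\theta_j,\ a_j\sin\theta_j)_{j\le m},\qquad\Phi_n=\frac2N\,(a_j\sin\theta_j,\ -a_j\cos\theta_j)_{j\le m}.$$
Then $1/\sqrt2\le\|w_n\|\le1$, $Dw_n$ is bounded, and $\|\Phi_n\|\le2/N$. The derivatives of the $a_j$ are bounded and do not depend on $N$. So, uniformly in $x$,
$$D\Phi_n(x)h=\big(2\langle\ell_j,h_{n-1}\rangle(a_j\cos\theta_j,\ a_j\sin\theta_j)\big)_{j\le m}+O(\|h\|/N).$$
Replacing each $\ell_j$ by $k_{n-1}(w_{n-1}(x))$ in the pairing changes this by at most $\eps_n\|h\|/2$. Hence all the requirements hold for $N$ large.

\smallskip
\noindent{\it Step 2. The mapping.}
Let $X$ and $Y$ be the $c_0$-sums of $(E_n)_{n\ge0}$ and $(E_n)_{n\ge1}$. Both are isometric to $c_0$. Define $g:X\to Y$ by
$$g(x)_n=x_n-\Phi_n(x_0,\dots,x_{n-1}),\qquad n\ge1.$$
By \eqref{spiral}, $\|D\Phi_n(x)h\|\le6\|h_{n-1}\|+\eps_n\|h\|$. For each $h\in X$ this tends to $0$ uniformly in $x$. So the truncations of $g$ converge uniformly, together with their derivatives in the direction $h$. It follows that $g$ is G\^ateaux differentiable, that $\|Dg\|\le8$, and that $x\mapsto Dg(x)h$ is continuous. Thus $g$ is Lipschitz and strictly Hadamard differentiable.

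\smallskip
\noindent{\it Step 3. Invertibility of the derivative.}
Fix $x$, and write $w_n=w_n(x)$ and $\xi_n=k_n(w_n)$, so that $\xi_0=1$. Define $\Lambda:X\to Y$ by
$$(\Lambda h)_n=h_n-2\langle\xi_{n-1},h_{n-1}\rangle w_n.$$
By \eqref{spiral}, $\|Dg(x)-\Lambda\|\le1/14$. If $\Lambda h=y$, then the bounded sequence $s_n=\langle\xi_n,h_n\rangle$ satisfies $s_n-2s_{n-1}=\langle\xi_n,y_n\rangle$. This forces
$$s_n=-\sum_{j\ge1}2^{-j}\langle\xi_{n+j},y_{n+j}\rangle,\qquad h_0=s_0,\qquad h_n=y_n+2s_{n-1}w_n\quad(n\ge1).$$
Conversely, for any $y\in Y$ these formulas give $s_n\to0$, $|s_n|\le3\|y\|$ and $\langle\xi_n,h_n\rangle=s_n$. So they define a solution $h\in X$ with $\|h\|\le7\|y\|$. Hence $\Lambda$ is bijective with $\|\Lambda^{-1}\|\le7$, and $Dg(x)$ is bijective with $\|Dg(x)^{-1}\|\le14$.

\smallskip
\noindent{\it Step 4. The level sets.}
Given $y\in Y$ and $t\in\R$, the recursion
$$x_0=t,\qquad x_n=y_n+\Phi_n(x_0,\dots,x_{n-1})$$
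defines a sequence $x(t)$ with $\|x_n\|\le\|y_n\|+\eps_n$. So $x(t)\in X$, and it is the only point of $g^{-1}(y)$ with first coordinate $t$. Each $x_n$ is continuous in $t$ and the bound is uniform in $t$. Therefore $t\mapsto x(t)$ is a homeomorphism of $\R$ onto $g^{-1}(y)$.
\end{proof}

\begin{theorem}\label{char}
Let $K$ be a compact Hausdorff space and $X=C(K)$. The following are equivalent:
\begin{itemize}
\item[$1)$] $X$ is a Grothendieck space;
\item[$2)$] every strictly Hadamard differentiable mapping from an open set $U\subset X$ into $X$ which satisfies \eqref{H} is a Hadamard diffeomorphism near each point of $U$;
\item[$3)$] every strictly Hadamard differentiable mapping $g:X\to X$ which satisfies \eqref{H} on $X$ is bijective;
\item[$4)$] whenever $g:X\to X$ is strictly Hadamard differentiable and metrically regular around $\bar x$, with $Dg(\bar x)$ onto, and $S=g^{-1}(g(\bar x))$ satisfies $T(S,\bar x)=\{0\}$, the point $\bar x$ is isolated in $S$.
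\end{itemize}
\end{theorem}

\begin{proof}
If $1)$ holds, then $X$ has (D) by Proposition \ref{examples}. So $2)$, $3)$ and $4)$ follow from Theorem \ref{main}, Corollary \ref{global} and Theorem \ref{level}.

Suppose that $1)$ fails. It is well known that $X$ then contains a complemented copy of $c_0$, and we recall why. A weak$^*$ null sequence which is not weakly null defines an operator $A:X\to c_0$ which is not weakly compact. By Pe\l czy\'nski's theorem \cite{Pe}, $A$ is an isomorphism on some subspace $E$ isomorphic to $c_0$. By Sobczyk's theorem \cite[Theorem 2.f.5]{LT}, there is a projection $P$ of $c_0$ onto $A(E)$. Then $(A|_E)^{-1}PA$ projects $X$ onto $E$.

Identify $X$ with $c_0\times X_1$, and let $g$ be the product of the mapping of Proposition \ref{c0} with the identity of $X_1$. It is strictly Hadamard differentiable and satisfies \eqref{H}, so it is metrically regular by Lemma \ref{ekeland}. Its level sets are homeomorphic to $\R$. Their Clarke tangent cones lie in the kernels of $Dg$ and therefore reduce to $\{0\}$. Hence $2)$, $3)$ and $4)$ all fail.
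\end{proof}

\begin{remark}
Outside the class of $C(K)$ spaces, the Grothendieck property is not necessary for assertion $2)$. Suppose that the space of operators on $X$ has a norm dense sequence $(A_j)$. This is the case for the separable, non reflexive space of Argyros and Haydon \cite{AH}. If $g$ is as in $2)$, the sets $\{x:\|Dg(x)-A_j\|\le1/(4M)\}$ are closed in $U$ and cover it. By Baire's theorem, every nonempty open subset of $U$ contains a ball on which $\|Dg(x)-Dg(x')\|\le1/(2M)$. By \eqref{mean}, $g$ is injective on this ball, so Proposition \ref{spread} gives $2)$.

We do not know a description of all Banach spaces satisfying $2)$. In particular, we do not know whether they include all the spaces covered by Lotz's theorem, namely the Grothendieck spaces with the Dunford--Pettis property.
\end{remark}

\end{document}
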